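# An Integral Test for the Rates of Tikhonov Rules That Minimize a Function of the Solution Norm and Its Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flattest slope method chooses the Tikhonov parameter by minimizing the slope of the solution norm curve. We determine how far its rate can be improved by minimizing, globally, any other continuous function of the parameter, the norm and the slope. The operator is compact, and the deterministic noise has amplitude $\delta$ and a power-law spectral profile with exponent $0<\kappa<2$. Let $\omega$ be nondecreasing, tend to zero at zero, and satisfy $\omega(\delta)\le C\omega(\delta^2)$. A rule of this kind that converges for all nonzero solutions and has error $O(\delta^{1/(1+\kappa)}\omega(\delta))$ for all smooth nonzero solutions exists if and only if $\int_0^1\omega(\delta)^{2+2/\kappa}\,d\delta/\delta=\infty$. For $\kappa<1$, the same test holds for rules that use the residual norm in place of the slope. Rescaling the two axes of the curve cannot improve on the order $\delta^{1/(1+\kappa)}$ if convergence for rough solutions is to be kept.

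**Key words.** ill-posed problems, Tikhonov regularization, flattest slope method, heuristic parameter choice, saturation.

**AMS subject classifications.** 65F22, 65J20.

## 1. Introduction.

We consider the equation $Ax=b$, where $A$ is a compact injective operator between infinite-dimensional real Hilbert spaces, with singular value decomposition
$$A=\sum_{i=1}^\infty\sigma_iu_iv_i^T,\qquad \sigma_1>\sigma_2\ge\sigma_3\ge\cdots>0 .$$
The data enter through the coefficients $\gamma_i=u_i^Tb/\sigma_i=x_i+\xi_i$. Here $x_i=v_i^Tx$ belongs to the exact solution and $\xi_i$ to the noise. For a regularization parameter $\lambda>0$, put
$$t=\lambda^2,\qquad s_i=\sigma_i^2,\qquad y_i=t/s_i .$$
The Tikhonov solution, its squared norm and its squared residual norm are
$$X(t)=\sum_i\frac{\gamma_i}{1+y_i}v_i,\qquad N(t)=\sum_i\frac{\gamma_i^2}{(1+y_i)^2},\qquad \rho(t)=t\sum_i\frac{\gamma_i^2\,y_i}{(1+y_i)^2}. \tag{1.1}$$
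Wu's flattest slope method [12] looks for the flattest point of the curve $(\ln(1/\lambda),\|X\|)$. The slope of this curve is $2H/\sqrt N$, where
$$H(t)=-\tfrac12tN'(t)=\sum_i\frac{\gamma_i^2\,y_i}{(1+y_i)^3}. \tag{1.2}$$

We study all rules that take a global minimizer of a continuous function of $t$, $N(t)$ and $N'(t)$. We call them *local*, because they judge each parameter from readings taken at that parameter. The noise is assumed to satisfy $\sum_{s_i\ge t}\xi_i^2\approx\delta^2t^{-\kappa}$ with $0<\kappa<2$; §3 gives the precise conditions.

Flat noise and geometrically decaying singular values give $\kappa=1$. In that case the errors for smooth nonzero solutions are as follows. All rules in the table are required to converge for every nonzero solution.

| Rule | Error | Where |
|---|---|---|
| flattest slope | exact order $\delta^{1/2}$ | Proposition 4.1 |
| flattest slope after any rescaling of the axes | never $o(\delta^{1/2})$ | Theorem 5.1 |
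| any local rule | generically not $O(\delta^{1/2}(\ln\frac1\delta)^{-1/4-\epsilon})$, for any $\epsilon>0$ | Theorem 6.4 |
| an explicit local rule | exact order $\delta^{1/2}(\ln\frac1\delta)^{-1/4}$ | Theorem 7.1 |
| quasi-optimality, which uses $N''$ | $O(\delta^{2/3})$ | Proposition 4.1 |

The first and last rows are known in substance. The other three are the results of this paper.

## 2. Motivation.

The analysis in [12] uses a model whose exact coefficients are $\sigma_i^\alpha$. The minimizer of the error is located for $0<\alpha\le2$ [12, Theorem 8.5], but the minimizer of $H$ only for $0<\alpha\le1$ [12, Theorem 8.6]. Wu points out this difference. He also suggests in [12, §4] that other scalings of the two axes might do better.

The function $H$ was later studied by Kindermann and Raik [6] as the square of their simple-L functional. Under a Muckenhoupt-type condition on the noise and a regularity condition on the solution, they prove optimal order for $\alpha\le1$. They observe that their bound stops improving at $\alpha=1$.

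Such early saturation is familiar. Groetsch [2] proved it for the discrepancy principle, and it also affects the heuristic discrepancy rule. The quasi-optimality and Hanke–Raus [3] rules avoid it under suitable noise conditions; see [4, 5, 8]. Some noise condition is needed by Bakushinskii's theorem [1]. Further minimization rules are analyzed in [7, 10].

These rate results concern particular functionals or families of functionals. They leave open whether the restriction $\alpha\le1$ comes from a poor choice of formula. Could some other function of the norm and its slope, however complicated, remove it? We know of no earlier lower bound that covers all such functions.

A lower bound cannot rest on a simple lack of information. If a bound on the smoothness norm of $x$ is known, there is a local rule with the optimal rate (see the remark in §4). What we show is that a fast rate is incompatible with convergence on all solutions having finitely many, monotonically decreasing coefficients. Such solutions satisfy the discrete Picard condition in its strictest form.

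## 3. Local rules.

We write $f\asymp g$ if $cg\le f\le Cg$. The positive constants $c,C$ may change from line to line. They may depend on the operator, the rule, the noise profile and the solution, but not on $t$, $\delta$ or the individual noise vector. Always $0<t\le s_1$.

### 3.1. The noise model.

Fix $\kappa>0$ and weights $w_i\ge0$, with $w_1,w_2>0$, such that
$$U(t):=\sum_{s_i\ge t}w_i^2\asymp t^{-\kappa}. \tag{3.1}$$
The noise class of amplitude $\delta$ is
$$\mathcal N(\delta)=\{\xi:\ |\xi_i|\le\delta w_i\ \text{ for all } i,\quad |\xi_i|\ge\tfrac12\delta w_i\ \text{ for } i\ge3\}.$$
The flat noise of [12, (8.9)] corresponds to $w_i=1/\sigma_i$. This gives $\kappa=1$ for geometric singular values, and $\kappa=1+1/(2r)$ for $\sigma_i=i^{-r}$. Unlike [12], we add noise to all coefficients and keep infinitely many singular values, so that the problem stays ill-posed as $\delta\to0$.

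### 3.2. The rules.

Fix $0<\mu<1$. We allow three kinds of readings. Each consists of $N(t)$ and one more number, which we normalize as
$$Q(t)=\sum_i\gamma_i^2s_i^{-1}f_1(y_i).$$

| Second reading | $Q(t)$ | $f_1(y)$ | $d$ |
|---|---|---|---|
| slope $N'(t)$ | $-N'(t)/2$ | $(1+y)^{-3}$ | 2 |
| next grid value $N(\mu t)$ | $\dfrac{N(\mu t)-N(t)}{2(1-\mu)t}$ | $\dfrac1{1-\mu}\displaystyle\int_\mu^1(1+ry)^{-3}dr$ | 2 |
| residual $\rho(t)$ | $\rho(t)/t^2$ | $(1+y)^{-2}$ | 1 |

The second kind is used in the implementation in [12]. From now on one kind is fixed, and **we assume $0<\kappa<d$**. We write $H=tQ$, which agrees with (1.2) for the first kind. For $\kappa\ge1$ the noise in $b$ is not square summable, but $X$, $N$ and $Q$ are well defined by Lemma 3.2 below.

It is convenient to replace $N$ by
$$P=N+2tQ=\sum_i\gamma_i^2f_0(y_i),\qquad f_0(y)=(1+y)^{-2}+2yf_1(y).$$
In all three cases,
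$$f_0\asymp(1+y)^{-d},\quad f_1\asymp(1+y)^{-d-1},\quad 0\le1-f_1\le3y,\quad f_0=1+O(y^2)\ \text{ as } y\to0 . \tag{3.2}$$

The search set $\mathcal T$ is either the interval $(0,s_1]$ or the grid $\{s_1\mu^j:j\ge0\}$.

**Definition 3.1.** *A local rule is a continuous real function $\Psi$ on the set of triples $(t,P,Q)$ produced by nonzero data. It selects a global minimizer $\hat t$ of $\Psi(t,P(t),Q(t))$ over $\mathcal T$. Its error is*
$$E(x,\delta)=\sup\{\|X(\hat t)-x\|:\ \xi\in\mathcal N(\delta),\ \hat t\text{ a minimizer}\},$$
*with $E=\infty$ if some $\xi$ admits no minimizer. The rule converges at $x$ if $E(x,\delta)\to0$ as $\delta\to0$.*

The function $\Psi$ may depend on $A$, on $\kappa$ and on the weights. It may not depend on $\delta$.

Let $\mathcal X_\alpha$ be the space of all $x$ with $\|x\|_\alpha^2=\sum x_i^2s_i^{-\alpha}<\infty$, that is, the range of $(A^*A)^{\alpha/2}$. We call $x$ *rough of order* $\alpha\in(0,1)$ if $\sum_{s_i\le t}x_i^2\asymp t^\alpha$. An example is $x_i=\sigma_i^\alpha$ with geometric singular values.

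### 3.3. Basic estimates.

**Lemma 3.2.** *Let $g$ be continuous and positive on $(0,\infty)$, with $g(y)\le C(1+y)^{-d'}$ for some $d'>\kappa$. For every fixed $j\ge0$,*
$$\sum_{i>j}w_i^2g(y_i)\asymp t^{-\kappa}.$$

*Proof.* The terms with $s_i\ge t$ contribute at most $CU(t)$. For $l\ge0$, those with $2^{-l-1}t\le s_i<2^{-l}t$ contribute at most $C2^{-l(d'-\kappa)}t^{-\kappa}$. Summing gives the upper bound.

By (3.1), there is an $L>1$ such that $U(t/L)-U(t)-\sum_{i\le j}w_i^2\ge t^{-\kappa}$ for all $t$. For the indices with $t/L\le s_i<t$ we have $g(y_i)\ge\min_{[1,L]}g>0$. This gives the lower bound. □

Introduce the seminorm, the bias and the normalized noise level
$$\langle h\rangle_t^2=\sum_ih_i^2y_if_1(y_i),\qquad B(t)^2=\sum_i\frac{x_i^2y_i^2}{(1+y_i)^2},\qquad D(t)=\delta^2t^{-1-\kappa}.$$
Thus $H(t)=\langle x+\xi\rangle_t^2$. The error $X(t)-x$ has coefficients $(\xi_i-y_ix_i)/(1+y_i)$, so Lemma 3.2 yields
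$$\langle\xi\rangle_t^2\asymp\delta^2t^{-\kappa},\qquad c\,\delta t^{-\kappa/2}-B(t)\le\|X(t)-x\|\le C\delta t^{-\kappa/2}+B(t). \tag{3.3}$$

**Lemma 3.3.** *Let $x\neq0$ and $\xi\in\mathcal N(\delta)$, with $\delta$ sufficiently small.*

(a) *We have $Q\ge c$ and $N\ge c$. For fixed $\delta$, $H(t)\to\infty$ as $t\to0$. As $\delta\to0$, $\min_{\mathcal T}H\to0$ uniformly in $\xi$.*

(b) *Along any sequence of noise vectors and parameters with $\delta\to0$, $H(t)\to0$ implies $X(t)\to x$, and $X(t)\to x$ implies $t\to0$.*

(c) *If $x\in\mathcal X_\alpha$ with $1<\alpha\le2$, and $q=\sum x_i^2/s_i$, then $B(t)\le\|x\|_\alpha t^{\alpha/2}$ and*
$$cD-C\|x\|_\alpha^2t^{\alpha-1}\le Q-q\le C\big(D+\|x\|_\alpha^2t^{\alpha-1}\big), \tag{3.4}$$
*with constants independent of $x$.*

(d) *If $x$ is rough of order $\alpha$, then $\langle x\rangle_t^2\asymp t^\alpha$ and $B(t)^2\le Ct^\alpha$.*

*Proof.* (a) Choose $l$ with $x_l\ne0$. For small $\delta$ we have $|\gamma_l|\ge|x_l|/2$, and the $l$th terms bound $Q$ and $N$ from below. Both $\langle x\rangle_t$ and $B(t)$ are bounded, and they tend to zero with $t$ by dominated convergence. The remaining claims follow from (3.3); for the last one, take $t\asymp\delta^{1/\kappa}$.

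(b) If $H(t)\to0$, then $t\to0$ because $H\ge ct$. Hence $\langle\xi\rangle_t\le\sqrt H+\langle x\rangle_t\to0$, and (3.3) gives $X(t)\to x$. If $X(t)\to x$, the $l$th coefficient of the error shows that $y_l\to0$.

(c) The bias bound follows from $y/(1+y)\le y^{\alpha/2}$. Expand $\gamma_i^2$ in the sum for $Q$. Since $0\le1-f_1(y)\le3y^{\alpha-1}$, the terms $x_i^2$ contribute $q+O(\|x\|_\alpha^2t^{\alpha-1})$. The terms $\xi_i^2$ contribute a quantity $\asymp D$. By the Cauchy–Schwarz inequality and Lemma 3.2,
$$\Big|\sum_ix_i\xi_is_i^{-1}f_1(y_i)\Big|\le\|x\|_\alpha\Big(t^{\alpha-2}\sum_i\xi_i^2y_i^{2-\alpha}f_1(y_i)^2\Big)^{1/2}\le C\|x\|_\alpha(t^{\alpha-1}D)^{1/2}.$$
Young's inequality now gives (3.4).

(d) Both quantities are at most $C\sum x_i^2\min(1,y_i)$. Splitting the indices with $s_i>t$ into dyadic blocks bounds this by $Ct^\alpha$, since $\alpha<1$. For a large fixed $L$, the indices with $t/L<s_i\le t$ satisfy $\sum x_i^2\ge ct^\alpha$. This gives the lower bound for $\langle x\rangle_t^2$. □

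## 4. The slope at work.

We first record the rates against which our results should be read. The quasi-optimality and Hanke–Raus rules minimize, respectively,
$$\psi^2=\tfrac16t^2N''=\sum_i\frac{\gamma_i^2y_i^2}{(1+y_i)^4}\qquad\text{and}\qquad\psi^2=\frac\rho t+\tfrac12tN'=\sum_i\frac{\gamma_i^2y_i^2}{(1+y_i)^3}.$$
The following proposition adapts arguments from [4, 5, 6, 8] to our noise class.

**Proposition 4.1.** (a) *The rules $\Psi=H$ and $\Psi=H/\sqrt N$ converge at every $x\ne0$. If $0\ne x\in\mathcal X_\alpha$ with $\alpha>1$, then $E(x,\delta)\asymp\delta^{1/(1+\kappa)}$ as $\delta\to0$.*

(b) *The quasi-optimality rule converges at every $x\neq0$, and has error $O(\delta^{2/(2+\kappa)})$ for $0\ne x\in\mathcal X_2$. If $\kappa<1$, the same holds for the Hanke–Raus rule.*

*Proof.* (a) By (3.3), $N\le C(1+\delta^2t^{-\kappa})\le C(1+H)$. Hence $cH/\sqrt{1+H}\le H/\sqrt N\le CH$. By Lemma 3.3(a), both rules have minimizers, and $H(\hat t)\le C\min_{\mathcal T}H$ for small $\delta$. Convergence follows from Lemma 3.3(b).

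For the rate we may assume $\alpha\le2$. Then (3.4) and $Q\ge c$ give $H\asymp t+\delta^2t^{-\kappa}$. Thus $\hat t\asymp\delta^{2/(1+\kappa)}$, and (3.3) gives the claim.

(b) Each $\psi$ is a seminorm of $\gamma$. Its value on $\xi$ is $\asymp\delta t^{-\kappa/2}$, and its value on $x$ is at most $B(t)$. One nonzero coefficient of $x$ gives $\psi\ge ct$. So minimizers exist, $\min\psi\to0$ and $\hat t\to0$. The error is at most $C(\psi(\hat t)+B(\hat t))$, which tends to zero. On $\mathcal X_2$ we have $B\le Ct\le C\psi$, and $\min\psi\le C\delta^{2/(2+\kappa)}$. □

*Remark.* Suppose that a bound for $\|x\|_2$, the norm in $\mathcal X_2$, is known. Take $\Psi=Q+\Lambda t$ with $\Lambda$ large compared with the square of this bound. Then (3.4) gives $\Psi-q\asymp t+D$. Hence $\hat t\asymp\delta^{2/(2+\kappa)}$, and the error is $O(\delta^{2/(2+\kappa)})$. The convergence hypotheses in the next two sections therefore cannot be omitted.

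## 5. Rescaling the curve.

Let $\varphi_1,\varphi_2$ be continuously differentiable with nonvanishing derivatives. The absolute slope of the curve $(\varphi_1(\lambda),\varphi_2(\|X\|))$ has the form
$$\Psi=g_1(t)\,g_2(N)\,Q,\qquad g_1,g_2\ \text{continuous and positive}. \tag{5.1}$$
With residual readings, (5.1) includes the heuristic discrepancy function $\rho/t$ and Regińska's products $\rho N^\nu$ [10].

**Theorem 5.1.** *Suppose that a rule of the form (5.1) converges at one rough solution. Then there is no nonzero $x\in\mathcal X_\alpha$, $\alpha>1$, with $E(x,\delta)=o(\delta^{1/(1+\kappa)})$.*

*Proof.* Let the rough solution have order $\alpha_0<1$, and put $\nu=(1-\alpha_0)/2$. Suppose that such an $x$ exists. We may take $\alpha\le2$.

For small $t\in\mathcal T$, choose $\delta=t^{(1+\kappa)/2}$ and any $\xi\in\mathcal N(\delta)$. Let $t^+$ be a minimizer. The error at $t^+$ is $o(\sqrt t)$, while (3.3) bounds it from below by
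$$c\sqrt t\,(t/t^+)^{\kappa/2}-C(t^+)^{\alpha/2}.$$
It follows that $t^+/t\to\infty$ as $t\to0$.

Both $N(t)$ and $N(t^+)$ tend to $\|x\|^2$. Also $Q(t^+)\ge c$, and $Q(t)\le C$ because $D(t)=1$. Comparing the values of $\Psi$ at $t^+$ and $t$ gives $g_1(t^+)\le Cg_1(t)$.

Put $V(t)=g_1(t)t^{-\nu}$. There is thus a $t_0>0$ such that $t^+\ge2t$ and $V(t^+)\le V(t)$ for all $t\in\mathcal T$ with $t\le t_0$. Iterating $t\mapsto t^+$ gives $V(t)\ge\min_{[t_0,s_1]}V>0$. Hence $g_1(t)\ge ct^\nu$ on $\mathcal T$.

Now take the rough solution, with noise whose signs agree with those of its coefficients. By Lemma 3.3(d), $Q(t)\ge ct^{\alpha_0-1}=ct^{-2\nu}$. Convergence implies that $\hat t\to0$ and that $g_2(N(\hat t))\ge c$. So the minimum of $\Psi$ is at least $c\,\hat t^{-\nu}$, which tends to infinity. But the value of $\Psi$ at $t=s_1$ stays bounded, a contradiction. □

Together with Proposition 4.1, this shows that Wu's scaling has the best order on smooth solutions among all scalings that converge at a rough one.

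## 6. An analysis of local rules.

We now allow an arbitrary $\Psi$. Put
$$p=2+2/\kappa,\qquad\Sigma=\{x_1v_1+x_2v_2:\ x_1>x_2>0\}.$$
Let $\mathcal P$ be the set of nonzero $x$ with finitely many nonzero coefficients and $x_1\ge x_2\ge\cdots\ge0$. The elements of $\mathcal P$, which include those of $\Sigma$, lie in every $\mathcal X_\alpha$.

Let $\omega$ be positive and nondecreasing on $(0,1]$, with
$$\int_0^1\omega(\delta)^p\,\frac{d\delta}\delta<\infty. \tag{6.1}$$
In particular, $\omega(\delta)\to0$ as $\delta\to0$. We shall show that the following two assumptions are incompatible.

- **(A1)** The set of $x\in\Sigma$ with $E(x,\delta)=O(\delta^{1/(1+\kappa)}\omega(\delta))$ is not meagre in $\Sigma$.
- **(A2)** The rule converges at every $x\in\mathcal P$.

Each data vector traces a curve in the space of readings. From a point on one curve we can move to a minimizer on any other curve through that point, and $\Psi$ does not increase. We use (A1) to move from small to large $t$, and (A2) to move back with a strict decrease. Condition (6.1) keeps the accumulated change in the readings small. The round trip then returns to a fixed compact set, which is impossible if it starts at a minimum of $\Psi$ on that set.

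### 6.1. Coordinates and test problems.

Vectors in $\mathbb R^2$ have components indexed by $0$ and $1$, and $|\cdot|$ is the maximum norm. Let
$$k(t,s)=\begin{pmatrix}f_0(t/s)\\ s^{-1}f_1(t/s)\end{pmatrix},\qquad M(t)=\big[\,k(t,s_1)\ \ k(t,s_2)\,\big].$$
Since $k(0,s)=(1,1/s)^T$ and $s_1>s_2$, the matrix $M(t)$ is invertible on some interval $[0,t_1]$. On this interval put $T(t)=M(0)M(t)^{-1}$, and use the coordinates
$$z(t)=T(t)\begin{pmatrix}P(t)\\Q(t)\end{pmatrix}=M(0)\begin{pmatrix}\gamma_1^2\\\gamma_2^2\end{pmatrix}+T(t)\sum_{i\ge3}\gamma_i^2k(t,s_i). \tag{6.2}$$
Write $\Phi(t,z)$ for $\Psi$ in these coordinates.

By (3.2), the first row of $T(t)-I=(M(0)-M(t))M(t)^{-1}$ is $O(t^2)$, and the second row is $O(t)$. Define
$$n(t)=T(t)\sum_{i\ge3}w_i^2k(t,s_i).$$
By Lemma 3.2, the sum has components $\asymp t^{-\kappa}$ and $\asymp t^{-1-\kappa}$. Multiplication by $T(t)$ changes each of them by a factor $1+O(t)$. After decreasing $t_1$, we therefore have
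$$n_0(t)\asymp t^{-\kappa},\qquad n_1(t)\asymp t^{-1-\kappa},\qquad0<t\le t_1. \tag{6.3}$$

The map $x\mapsto a=M(0)(x_1^2,x_2^2)^T$ is a homeomorphism of $\Sigma$ onto an open set $\Omega\subset\mathbb R^2$. For $a\in\Omega$, the *test problem* $(a,\delta)$ has the corresponding solution $x\in\Sigma$ and the noise $\delta(0,0,w_3,w_4,\dots)\in\mathcal N(\delta)$. Its curve is
$$z(t)=a+\delta^2n(t). \tag{6.4}$$
Exact data give the constant curve $z(t)=a$. Thus $\Phi$ is defined and continuous on $(0,t_1]\times\Omega$.

### 6.2. The lower bound.

The first lemma is the usual category argument for passing from pointwise to uniform bounds.

**Lemma 6.1.** *Assume (A1). There are a square $\mathcal B=\{a:|a-\bar z|\le3\eta\}\subset\Omega$ with $\eta>0$, and constants $\delta_0,C_1>0$, such that every test problem with $a\in\mathcal B$ and $\delta\le\delta_0$ has a minimizer $\hat t$ satisfying*
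$$\hat t\le C_1\delta^{1/(1+\kappa)},\qquad\delta^2\,\hat t^{-1-\kappa}\le C_1\omega(\delta)^p. \tag{6.5}$$

*Proof.* In a test problem the solution and the noise have disjoint supports. Therefore
$$\|X(t)-x\|^2\ge\frac{x_1^2t^2}{4s_1^2}+c\,\delta^2t^{-\kappa}, \tag{6.6}$$
with $c$ independent of $x$. For $l=1,2,\dots$, let $F_l$ be the set of $x\in\Sigma$ such that, for every $\delta\le1/l$, the test problem has some minimizer with error at most $l\delta^{1/(1+\kappa)}\omega(\delta)$.

Each $F_l$ is closed in $\Sigma$. To see this, fix $\delta$ and take a sequence in $F_l$ that converges in $\Sigma$. By (6.6), the corresponding minimizers stay away from zero, so a subsequence converges in $\mathcal T$. By continuity, its limit is a minimizer for the limiting problem and satisfies the same error bound.

The sets $F_l$ cover the set in (A1), so one of them has an interior point. Choose $\mathcal B$ inside the image of this $F_l$. Then (6.6) gives
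$$\hat t\le C\delta^{1/(1+\kappa)},\qquad\hat t^{-\kappa}\le C\delta^{-2\kappa/(1+\kappa)}\omega(\delta)^2 .$$
Raising the second inequality to the power $(1+\kappa)/\kappa$ proves (6.5). □

The next lemma moves to larger parameters.

**Lemma 6.2.** *Assume (A1). There are $t_0\in(0,t_1)$ and $m_0\in(0,\eta]$ with the following property. If $t\in\mathcal T$, $t\le t_0$ and $|z-\bar z|\le\eta$, then there is a point $(t',z')$ such that*
$$t'\in\mathcal T\cap[t_0,t_1],\qquad|z'-\bar z|\le2\eta,\qquad z_0'\le z_0-m_0,\qquad\Phi(t',z')\le\Phi(t,z).$$

*Proof.* By (6.3), we can choose $L\ge2$ so that $n(t^+)\le n(t)/2$ componentwise whenever $Lt\le t^+\le t_1$. For small $t$, define
$$\theta(t)=C_1L^{1+\kappa}\,\omega\big(t^{(1+\kappa)/2}\big)^p,\qquad\delta(t)^2=\theta(t)\,t^{1+\kappa}.$$
The function $\theta$ is nondecreasing, and $\int_0\theta(t)\,dt/t<\infty$ by (6.1). By (6.3), $\delta(t)^2|n(t)|\le C_2\theta(t)$ for some $C_2$. Choose $t_0<t_1$ so small that
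$$\theta(2t_0)\le1,\qquad\delta(t_0)\le\delta_0,\qquad C_1\sqrt{t_0}\le t_1,\qquad\frac{C_2}{\ln2}\int_0^{2t_0}\theta(t)\frac{dt}t\le\eta. \tag{6.7}$$

We describe one step from a point $(t,z)$ with $t\le t_0$. Set $a=z-\delta(t)^2n(t)$, and suppose for the moment that $a\in\mathcal B$. The curve of the test problem $(a,\delta(t))$ passes through $(t,z)$. Let $t^+$ be its minimizer from Lemma 6.1. Since $\delta(t)\le t^{(1+\kappa)/2}$, (6.5) gives
$$t^+\le C_1\sqrt t,\qquad\theta(t)(t/t^+)^{1+\kappa}\le\theta(t)L^{-1-\kappa}.$$
Thus $Lt\le t^+\le t_1$. The point $z^+=a+\delta(t)^2n(t^+)$ satisfies $\Phi(t^+,z^+)\le\Phi(t,z)$, and
$$|a-z|\le C_2\theta(t),\qquad|z^+-z|\le C_2\theta(t),\qquad z_0-z_0^+\ge c\,t\,\theta(t). \tag{6.8}$$

Repeat this step until the parameter first exceeds $t_0$. The parameter at least doubles each time, so the intervals $[t,2t)$ belonging to the steps are disjoint. By (6.7), the sum of $C_2\theta(t)$ over all steps is at most $\eta$. By induction, all the vectors $a$ and $z^+$ lie within $2\eta$ of $\bar z$. In particular, every step is legitimate.

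The component $z_0$ decreases at each step. The last step ends beyond $t_0$, so it starts at some $t\ge t_*:=(t_0/C_1)^2$. By (6.8), we may take $m_0=\min\{\eta,\,c\,t_*\theta(t_*)\}$. □

Define the compact set
$$K=\{(t,z):\ t\in\mathcal T\cap[t_0,t_1],\ \ |z-\bar z|\le2\eta,\ \ z_0\le\bar z_0-m_0/2\}.$$
It is nonempty, by Lemma 6.2 with $z=\bar z$. The third lemma leads from $K$ back to small parameters.

**Lemma 6.3.** *Assume (A1) and (A2). For every $(t^*,z^*)\in K$, there is a point $(t,z)$ with*
$$t\in\mathcal T,\qquad t\le t_0,\qquad|z-\bar z|\le m_0/2,\qquad\Phi(t,z)<\Phi(t^*,z^*).$$

*Proof. Step 1: a solution in $\mathcal P$ whose curve passes through $(t^*,z^*)$.* Put $m=\bar z_0-z_0^*>0$. For an integer $j\ge3$, let
$$x_i=\Big(\frac m{j-2}\Big)^{1/2}\ \ (3\le i\le j),\qquad x_i=0\ \ (i>j),\qquad r_j(t)=T(t)\sum_{i=3}^jx_i^2k(t,s_i).$$
By (3.2), $k(t^*,s_i)\to0$ as $i\to\infty$. Taking averages, we obtain
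$$\sum_{i=3}^jx_i^2k(t^*,s_i)\to0\qquad(j\to\infty), \tag{6.9}$$
and hence $r_j(t^*)\to0$. On the other hand, the first component of $r_j(0)$ equals $m$, and the second tends to infinity.

For large $j$, the vector $z^*-r_j(t^*)$ lies in $\mathcal B$. Define $x_1>x_2>0$ by
$$M(0)(x_1^2,x_2^2)^T=z^*-r_j(t^*).$$
Since $\mathcal B$ is compact, $x_2$ is bounded below independently of $j$. Thus $x\in\mathcal P$ for large $j$. The curve of the exact data passes through $(t^*,z^*)$, and as $t\to0$ it tends to
$$z^\circ=z^*-r_j(t^*)+r_j(0).$$
As $j\to\infty$, we have $z_0^\circ\to\bar z_0$ and $z_1^\circ\to\infty$.

*Step 2: noise that keeps the curve through this point.* Take $\xi_i=\delta w_i$ for $i\ge3$. By (6.2), the noisy curve passes through $(t^*,z^*)$ if
$$M(0)\begin{pmatrix}2x_1\xi_1+\xi_1^2\\2x_2\xi_2+\xi_2^2\end{pmatrix}=-2\delta\,T(t^*)\,h_j-\delta^2n(t^*),\qquad h_j=\sum_{i=3}^jx_iw_ik(t^*,s_i).$$
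The series $\sum w_i^2k(t^*,s_i)$ converges. So (6.9) and the Cauchy–Schwarz inequality, applied to each component, give $h_j\to0$. For small $\delta$, the two equations have a solution with
$$|\xi_1|,\,|\xi_2|\le C_3(|h_j|+\delta)\,\delta,$$
where $C_3$ does not depend on $j$.

Now fix $j$ so large that $x\in\mathcal P$ and
$$C_3|h_j|\le\tfrac12\min(w_1,w_2),\qquad|z_0^\circ-\bar z_0|\le m_0/4,\qquad z_1^\circ>\bar z_1.$$
Then $\xi\in\mathcal N(\delta)$ for all small $\delta$. All limits below are taken as $\delta\to0$.

By (A2), minimizers exist for small $\delta$. By Lemma 3.3(b), all of them tend to zero. In particular, $t^*$ is not a minimizer. If $t_\delta$ is one, then
$$\Phi(t_\delta,z(t_\delta))<\Phi(t^*,z^*). \tag{6.10}$$
Since $x$ has finite support and $t_\delta\to0$, (6.2) shows that
$$z(t_\delta)=\zeta+\delta^2n(t_\delta),$$
where the vector $\zeta=\zeta(\delta)$ tends to $z^\circ$.

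*Step 3: treating the excess in the second coordinate as noise.* For small $\delta$, put
$$\epsilon=\frac{\zeta_1-\bar z_1}{n_1(t_\delta)}>0,\qquad\tilde a=\zeta-\epsilon\,n(t_\delta),\qquad\tilde\delta^2=\delta^2+\epsilon.$$
By (6.3), $\epsilon\to0$ and $\epsilon\,n_0(t_\delta)=O(t_\delta)\to0$. Hence $\tilde\delta\to0$ and $\tilde a\to(z_0^\circ,\bar z_1)^T$, which is an interior point of $\mathcal B$.

By (6.4), the curve of the test problem $(\tilde a,\tilde\delta)$ passes through $(t_\delta,z(t_\delta))$. Let $t$ be its minimizer from Lemma 6.1, and put $z=\tilde a+\tilde\delta^2n(t)$. By (6.5) and (6.3),
$$t\to0,\qquad|z-\tilde a|\le C\omega(\tilde\delta)^p\to0.$$
Thus $t\le t_0$ and $|z-\bar z|\le m_0/2$ for small $\delta$. Finally, $\Phi(t,z)\le\Phi(t_\delta,z(t_\delta))$, and (6.10) gives the strict inequality. □

**Theorem 6.4.** *Let $0<\kappa<d$, and let $\omega$ be positive and nondecreasing and satisfy (6.1). If a local rule converges at every $x\in\mathcal P$, then*
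$$\limsup_{\delta\to0}\frac{E(x,\delta)}{\delta^{1/(1+\kappa)}\,\omega(\delta)}=\infty$$
*for all $x\in\Sigma$ outside a meagre set.*

*Proof.* Otherwise (A1) and (A2) both hold. Let $(t^*,z^*)$ minimize $\Phi$ on $K$. Apply Lemma 6.3 to this point, and then Lemma 6.2 to the resulting point. We obtain $(t',z')$ with $\Phi(t',z')<\Phi(t^*,z^*)$ and
$$t'\in\mathcal T\cap[t_0,t_1],\qquad|z'-\bar z|\le2\eta,\qquad z_0'\le\bar z_0+m_0/2-m_0.$$
So $(t',z')\in K$, a contradiction. □

## 7. A rule that attains the bound.

Let $\omega$ be positive and nondecreasing on $(0,1]$, with
$$\lim_{\delta\to0}\omega(\delta)=0,\qquad\omega(\delta)\le C\omega(\delta^2). \tag{7.1}$$
Define
$$\theta(h)=\omega(\min\{h,1\})^p,\qquad\phi(h)=\int_1^h\theta(r)\frac{dr}r,\qquad\Psi=\phi(H)-\frac tH=\phi(tQ)-\frac1Q. \tag{7.2}$$
For example, $\omega(\delta)=(\ln(e/\delta))^{-1/p}$ gives
$$\Psi=-\ln\ln(e/H)-\lambda^2/H\qquad\text{when }H\le1.$$

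Iterating (7.1) shows that, as $h\to0$,
$$\theta(C'h^r)\asymp\theta(h),\qquad h^r=o(\theta(h))\qquad\text{for all fixed }r,C'>0. \tag{7.3}$$
Also, for $h\le h'$,
$$\theta(h)\ln(h'/h)\le\phi(h')-\phi(h)\le\theta(h')\ln(h'/h). \tag{7.4}$$

**Theorem 7.1.** *Let $0<\kappa<d$. Suppose that $\omega$ satisfies (7.1) and that the integral in (6.1) diverges. The rule (7.2) has the following properties as $\delta\to0$.*

(a) *It converges at every $x\ne0$.*

(b) *If $0\ne x\in\mathcal X_\alpha$ with $\alpha>1$, then $E(x,\delta)\asymp\delta^{1/(1+\kappa)}\omega(\delta)$.*

(c) *If $x$ is rough of order $\alpha<1$, then $E(x,\delta)=O(\delta^{\alpha/(\alpha+\kappa)})$.*

The rate in (c) is the one obtained by balancing bias and noise with $\alpha$ and $\delta$ known.

*Proof.* (a) The function $\phi$ increases from $-\infty$ to $\infty$. The limit $-\infty$ at zero is exactly the divergence of the integral. By Lemma 3.3(a), $\phi(H)-C\le\Psi\le\phi(H)$. Hence minimizers exist, and
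$$\phi(H(\hat t))\le\phi(\min_{\mathcal T}H)+C\to-\infty.$$
Thus $H(\hat t)\to0$ uniformly in $\xi$. Lemma 3.3(b) gives convergence, and also $\hat t\to0$.

(b) We may assume $\alpha\le2$. Put $\varepsilon=\theta(\delta)$ and $\tau=\delta^{2/(1+\kappa)}$. Choose $\bar t\in\mathcal T$ with $\bar t\asymp\tau\varepsilon^{-1/(1+\kappa)}$. With $q$ as in Lemma 3.3(c), (7.3) gives
$$D(\bar t)\asymp\varepsilon,\qquad\theta(q\bar t)\asymp\varepsilon,\qquad\bar t^{\,\alpha-1}=o(\varepsilon).$$
Write the value of the rule at $t$ as $\phi(qt)-1/q+\Gamma(t)$, where
$$\Gamma(t)=\big[\phi(tQ)-\phi(tq)\big]+\big[1/q-1/Q\big].$$
Both brackets have the sign of $Q-q$. Since $\theta$ is bounded and $Q\ge c$, we have $|\Gamma|\le C|Q-q|$. By (3.4), $\Gamma(t)\ge-Ct^{\alpha-1}$ for all $t$, and $\Gamma(\bar t)\le C\varepsilon$. Every minimizer therefore satisfies
$$\phi(q\hat t)+\Gamma(\hat t)\le\phi(q\bar t)+C\varepsilon. \tag{7.5}$$
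We show that $\hat t\asymp\bar t$.

First suppose $\hat t\ge2\bar t$, and put $\Delta=\phi(q\hat t)-\phi(q\bar t)$. By (7.4), $\Delta\ge\theta(q\hat t/2)\ln2$. Since $\hat t\to0$, (7.3) gives $\Gamma(\hat t)\ge-\Delta/2$ for small $\delta$. Then (7.5) and (7.4) give
$$c\,\varepsilon\ln(\hat t/\bar t)\le\Delta\le C\varepsilon.$$
So $\hat t\le C\bar t$.

Next suppose $\hat t\le\bar t$. Then $D(\hat t)\ge c\varepsilon$, so (3.4) gives $Q(\hat t)\ge q+cD(\hat t)$ for small $\delta$. There are two cases.

If $\hat t\le\tau$, then $D(\hat t)\ge1$ and $H(\hat t)\ge c\,\delta^2\hat t^{-\kappa}\ge c\tau$. The value of the rule at $\hat t$ is at least $\phi(c\tau)-1/(q+c)$. By (7.4), its value at $\bar t$ is at most
$$\phi(c\tau)-1/q+C\varepsilon\ln(1/\varepsilon).$$
This is smaller once $\delta$ is small, because $\varepsilon\to0$. So this case does not occur.

If $\tau<\hat t\le\bar t$, then $D(\hat t)<1$, and
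$$\Gamma(\hat t)\ge1/q-1/Q(\hat t)\ge cD(\hat t)\ge c\,\varepsilon\,(\bar t/\hat t)^{1+\kappa}.$$
Now (7.5) and (7.4) give $(\bar t/\hat t)^{1+\kappa}\le C(1+\ln(\bar t/\hat t))$. So $\hat t\ge c\bar t$.

We have proved $\hat t\asymp\bar t$. The noise term in (3.3) is thus of order
$$\delta\,\bar t^{-\kappa/2}\asymp\delta^{1/(1+\kappa)}\varepsilon^{1/p}=\delta^{1/(1+\kappa)}\omega(\delta).$$
The bias is $O(\bar t^{\,\alpha/2})$, which is of smaller order by (7.3), since $\alpha>1$.

(c) Choose $\bar t\in\mathcal T$ with $\bar t\asymp\delta^{2/(\alpha+\kappa)}$. By (3.3) and Lemma 3.3(d), $H(\bar t)\le C\bar t^{\,\alpha}$, and the squared error at any $t$ is at most $C(t^\alpha+\delta^2t^{-\kappa})$. By the triangle inequality for $\langle\cdot\rangle_t$, there is a constant $L$ such that
$$H(t)\ge c\,(t^\alpha+\delta^2t^{-\kappa})\qquad\text{for }t\notin[\bar t/L,\,L\bar t].$$
If $\hat t$ lies in this interval, the claim follows.

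Otherwise put $h=H(\hat t)$, which tends to zero by (a). Then $\hat t/h\le Ch^{1/\alpha-1}=o(\theta(h/2))$. By (7.4), the value of the rule at $\hat t$ exceeds $\phi(h/2)$ for small $\delta$. Its value at $\bar t$ is below $\phi(H(\bar t))$. Hence $h<2H(\bar t)$, and the squared error is at most $Ch\le C\bar t^{\,\alpha}$. □

Theorems 6.4 and 7.1 combine into the integral test. For its necessity, recall that $\Sigma$ is not meagre in itself, by Baire's theorem.

**Corollary 7.2.** *Fix one of the three kinds of readings. Let $0<\kappa<d$, and let $\omega$ be positive and nondecreasing and satisfy (7.1). There is a local rule that converges at every $x\ne0$ and has error $O(\delta^{1/(1+\kappa)}\omega(\delta))$ at every nonzero $x\in\mathcal X_2$ if and only if*
$$\int_0^1\omega(\delta)^{2+2/\kappa}\,\frac{d\delta}\delta=\infty.$$

The lower bound can also be stated in terms of the norm of the data error $e=\sum\sigma_i\xi_iu_i$. The noise condition used in [6], called $MC_2$ there, reads
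$$\sum_{s_i>t}\xi_i^2\le C\sum_{s_i\le t}y_i^{-2}\xi_i^2. \tag{7.6}$$

**Corollary 7.3.** *Suppose that $\sigma_i/\sigma_{i+1}$ is bounded, and let $\nu>1/2$. There are noise classes $\mathcal N(\delta)$, satisfying (7.6) with a fixed constant and $\|e\|\asymp\delta$, with the following property. No local rule that converges on $\mathcal P$ has error $O(\delta^\nu)$ on a non-meagre subset of $\Sigma$.*

*Proof.* Choose $0<\kappa<1$ with $1/(1+\kappa)<\nu$. Put $w_1^2=s_1^{-\kappa}$ and $w_i^2=s_i^{-\kappa}-s_{i-1}^{-\kappa}$ for $i\ge2$. The bounded ratios give (3.1).

Lemma 3.2 with $g(y)=(1+y)^{-1}$ and $t=s_1$ gives $\|e\|\asymp\delta$. The block $t/L\le s_i<t$ in the proof of that lemma gives (7.6). Now apply Theorem 6.4 with $\omega(\delta)=\delta^{\nu-1/(1+\kappa)}$. □

## 8. Conclusions.

In the power-law noise model considered here, the restriction $\alpha\le1$ in the analysis of the flattest slope method cannot be removed by changing the formula. Among rules that converge for all nonzero solutions, rescaling the axes does not improve the order on smooth solutions. An arbitrary continuous function of the norm and its slope can improve it, but only by the factor permitted by the integral test. For square-summable noise ($\kappa<1$), the same holds for arbitrary continuous functions of the parameter and a point on the L-curve.

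One more derivative of the norm curve gives the better exponent $2/(2+\kappa)$. For $\kappa<1$, so does the combination of the slope with the residual.

The lower bounds concern global minimization over a fixed search set, as in [12, Theorem 8.6]. They do not cover a data-dependent search interval or a selection among local minimizers, as in [9]. Nor do they cover the maximum curvature criterion, which uses the norm, the slope and the residual together [11]. The rule (7.2) serves to show sharpness, and we have not tested it numerically. We do not know whether the meagre exceptional set in Theorem 6.4 must have measure zero.

## References

[1] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys., 24 (1984), pp. 181–182.

[2] C. W. Groetsch, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

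[3] M. Hanke and T. Raus, *A general heuristic for choosing the regularization parameter in ill-posed problems*, SIAM J. Sci. Comput., 17 (1996), pp. 956–972.

[4] S. Kindermann, *Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems*, Electron. Trans. Numer. Anal., 38 (2011), pp. 233–257.

[5] S. Kindermann and A. Neubauer, *On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization*, Inverse Probl. Imaging, 2 (2008), pp. 291–299.

[6] S. Kindermann and K. Raik, *A simplified L-curve method as error estimator*, Electron. Trans. Numer. Anal., 53 (2020), pp. 217–238; arXiv:1908.10140.

[7] S. Lu and P. Mathé, *Heuristic parameter selection based on functional minimization: Optimality and model function approach*, Math. Comp., 82 (2013), pp. 1609–1630.

[8] A. Neubauer, *The convergence of a new heuristic parameter selection criterion for general regularization methods*, Inverse Problems, 24 (2008), 055005.

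[9] T. Raus and U. Hämarik, *Q-curve and area rules for choosing heuristic parameter in Tikhonov regularization*, Mathematics, 8 (2020), 1166; arXiv:1809.02061.

[10] T. Regińska, *A regularization parameter in discrete ill-posed problems*, SIAM J. Sci. Comput., 17 (1996), pp. 740–749.

[11] P. C. Hansen, *The L-curve and its use in the numerical treatment of inverse problems*, in Computational Inverse Problems in Electrocardiology, P. Johnston, ed., WIT Press, Southampton, 2001, pp. 119–142.

[12] L. Wu, *A parameter choice method for Tikhonov regularization*, Electron. Trans. Numer. Anal., 16 (2003), pp. 107–128.
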